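# The Optimal Convergence Factor of a Tight Framelet Algorithm for Missing Data Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Chan, Shen and Shen proved that their spline framelet algorithm for missing data recovery converges with factor $1-\mu^2$, provided that the smallest singular value $\mu$ of the low-pass matrix is positive. For $N\times N$ images, splines of order $2m$ and $L$ levels, $\mu^2$ is $O(N^{-8m})$, and it vanishes if $N$ is even and $L\ge2$. For every set of missing pixels and all positive thresholds, we determine the smallest factor $\rho_\Lambda$ that is valid for all initial images. When pixels are missing independently with a fixed probability $r\in(0,1)$, we prove that with high probability
$$1-\rho_\Lambda\asymp\Big(\frac{\log(1/r)}{4^L\log N}\Big)^{4m}$$
for all large $N\ge4^L$, even or odd, with constants depending only on $m$. For fixed $m,L,r$ and large $N$, we also show that, outside an event of probability at most $N^{-2}$, the mean square distance to the limit at each pixel after $k$ steps is at most $C\exp(-ck^{1/(4m+1)})$. Here $c$ and $C$ do not depend on $N$, and the exponent is optimal in the worst case over bounded images and thresholds.

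## 1 Introduction

In missing data recovery, an image on a domain $\Omega$ is observed only on a subset $\Lambda$, and its values on $\Omega\setminus\Lambda$ are to be filled in. In inpainting, $\Omega\setminus\Lambda$ is a scratch or a piece of text. In impulse noise removal, it is a random set whose density $r$ is the noise level.

The framelet algorithm of [3] alternates between thresholding the tight frame coefficients and restoring the observed pixels. Its convergence was derived, without a rate, from the forward-backward splitting theory of [5]. Cai, Chan, Shen and Shen [2] obtained a rate by freezing the low-pass coefficients. Their main result [2, Theorem 4.2] gives the factor $1-\mu^2$ whenever the smallest singular value $\mu$ of the low-pass matrix is positive. This factor ignores $\Lambda$. For the cubic framelets ($m=2$) it is $1-O(N^{-16})$, and for even $N$ and $L\ge2$ the theorem does not apply.

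Later work gave an $O(k^{-2})$ bound on the objective for an accelerated method [16]. Error bounds give linear convergence of forward-backward splitting for $\ell_1$-regularized least squares with no nonsingularity assumption [1, 19]. Their constants involve the data and Hoffman constants, and are not evaluated in terms of $N$, $L$ and $\Lambda$. Results for random samples, such as [4], concern the accuracy of a minimizer and not the speed of an iteration. We know of no earlier estimate of the factor for this algorithm that improves on [2].

In this paper we keep the algorithm of [2] and prove the following.

- For positive thresholds, the best factor valid for all initial images is exactly $\rho_\Lambda=1-\mu_\Lambda^2$. Here $\mu_\Lambda\ge\mu$ is the smallest singular value of the low-pass matrix restricted to the missing pixels (Theorem 4.2). This step is elementary; the main work is to estimate $\mu_\Lambda$.
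- If the missing pixels form clusters of at most $s$ pixels, where $(2m+1)^2\le s\le cN/2^L$, then the smallest possible value of $1-\rho_\Lambda$ has order $(4^Ls)^{-4m}$ (Theorem 4.6).
- For independently missing pixels, any fixed noise level $r\in(0,1)$ and all large $N\ge4^L$, the gap $1-\rho_\Lambda$ has order $(\log(1/r)/(4^L\log N))^{4m}$ with high probability (Theorem 5.2). This is our main result. For fixed $m,L,r$, the worst-case number of steps per digit of accuracy therefore has order $(\log N)^{4m}$, whereas the bound from [2] is at least of order $N^{8m}$.
- In the same model, with $m,L,r$ fixed and on an event of high probability, the mean square error per pixel has a bound independent of $N$, whose exponent is optimal in the worst case (Theorem 5.3).

Estimating $\mu_\Lambda$ for random $\Lambda$ is a problem of Lifshitz tail type. From that subject we take Neumann bracketing and the use of trial functions in rare holes; see [6, 7, 10]. The closest works are [7], on one-dimensional symbols with finitely many minima, and [10], on degenerate band edges of two-dimensional Schrödinger operators. Both determine Lifshitz exponents. Our symbol vanishes on crossing lines, and we need its tail up to constants that are uniform in $L$ and $r$.

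For this we combine matrix concentration, used as in sampling recovery [12, 17], with the principle that a fourth moment bound controls the lower tail of a random quadratic form [11, 14]. Matrix concentration alone would lose a power of $\log\log N$ in our argument.

Sections 2 and 3 recall the frames and the algorithm. Section 4 contains the deterministic analysis, and Section 5 treats impulse noise. Section 6 concludes. The probabilistic inequalities we quote are stated in the Appendix.

## 2 Tight Frames

Let $\Omega=\{1,\dots,N\}^2$ with $N\ge3$. Let $m,L\ge1$ be integers, and put
$$M=2^L,\qquad n_0=(2m+1)^2.$$
We write $\|\cdot\|$ for the Euclidean and spectral norms. Distances between pixels are measured in the maximum norm.

The spline framelet filters of [15] have the symbols
$$\widehat h_n(\xi)=\sqrt{\tbinom{2m}{n}}\,\big(\mathrm i\sin(\xi/2)\big)^n\cos^{2m-n}(\xi/2),\qquad0\le n\le2m.$$
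As in [2, Section 2], we use their tensor products in an undecimated decomposition with $L$ levels and Neumann boundary conditions. Thus an image $w$ is extended to the function $\widetilde w$ that is $2N$-periodic and invariant under $x_i\mapsto1-x_i$ in each variable. A filter is applied to $\widetilde w$, and the result is restricted to $\Omega$.

Let $\mathcal L_L$ be the low-pass matrix at level $L$, and let $\mathcal A_L$ collect all high-pass rows. We need three properties of this construction.

**(F1)** $\mathcal L_L^*\mathcal L_L+\mathcal A_L^*\mathcal A_L=I$.

**(F2)** $\mathcal L_L$ acts on $\widetilde w$ as the convolution with symbol $(\beta(\xi_1)\beta(\xi_2))^{2m}$, where
$$\beta(\xi)=\Big|\frac{\sin(M\xi/2)}{M\sin(\xi/2)}\Big|.$$

**(F3)** To each pixel belong one row of $\mathcal L_L$ and $L(n_0-1)$ rows of $\mathcal A_L$. These rows are supported within distance $mM$ of that pixel.

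The eigenvalues of $\mathcal L_L$ are the values of its symbol at $\xi_i=\pi j_i/N$, $0\le j_i<N$. Since $\beta(\pi-\pi/N)\le3/N$, its smallest singular value satisfies
$$\mu^2\le(3/N)^{8m}.\tag{2.1}$$
If $L\ge2$, then $\beta(\pi/2)=0$, so $\mu=0$ for every even $N$.

## 3 Algorithm for Recovering Missing Data

For $U\subset\Omega$, let $P_U$ be the coordinate projection onto $U$, and put $Q=I-P_\Lambda$. Given thresholds $u_i\ge0$, let $(\mathcal Ty)_i=\operatorname{sgn}(y_i)\max(|y_i|-u_i,0)$.

**Algorithm 1** ([2]). *Start from an image $f^0$ that agrees with the data on $\Lambda$, and iterate $f^{k+1}=F(f^k)$, where*
$$F(f)=P_\Lambda f^0+Q\big(\mathcal L_L^*\mathcal L_Lf^0+\mathcal A_L^*\mathcal T\mathcal A_Lf\big).\tag{3.1}$$

For given $\Lambda$ and $u$, we call $\rho\in[0,1)$ a *convergence factor* if, for every $f^0\in\mathbb R^\Omega$, the iterates have a limit $v$ and
$$\|f^k-v\|\le\rho^k\|f^0-v\|,\qquad k\ge0.$$
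This is the property proved for $1-\mu^2$ in [2]. Define
$$\mu_\Lambda=\min\{\|\mathcal L_Lw\|:\ \|w\|=1,\ P_\Lambda w=0\},\qquad\rho_\Lambda=1-\mu_\Lambda^2,$$
with $\mu_\Omega=1$. Clearly $\mu_\Lambda\ge\mu$. By (F1), the positive semidefinite matrix
$$G=Q\mathcal A_L^*\mathcal A_LQ=Q-Q\mathcal L_L^*\mathcal L_LQ\tag{3.2}$$
has norm $\rho_\Lambda$.

## 4 Analysis of Algorithm 1

We first show that $\rho_\Lambda$ is the optimal factor. We then reduce lower bounds for $\mu_\Lambda$ to a local inequality. Finally, we construct the patterns that give matching upper bounds.

### 4.1 Convergence

**Lemma 4.1** *If $P_\Lambda f=P_\Lambda f'$, then*
$$F(f)-F(f')=G_\Theta(f-f'),\qquad G_\Theta=Q\mathcal A_L^*\Theta\mathcal A_LQ,$$
*for a diagonal matrix $\Theta$ with entries in $[0,1]$. In particular, $0\preceq G_\Theta\preceq G$.*

**Proof:** The difference quotients of soft thresholding lie in $[0,1]$, and $f-f'=Q(f-f')$. □

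**Theorem 4.2** *Let $N$, $L$ and $\Lambda$ be arbitrary.*

*(i) If $\mu_\Lambda>0$, then $\rho_\Lambda$ is a convergence factor for all $u\ge0$, and the limit is the unique fixed point of $F$.*

*(ii) If all $u_i>0$, then no number smaller than $\rho_\Lambda$ is a convergence factor. In particular, a convergence factor then exists if and only if $\mu_\Lambda>0$.*

**Proof:** The affine space $\{f:P_\Lambda f=P_\Lambda f^0\}$ contains $f^0$ and the range of $F$. By Lemma 4.1, $F$ is $\rho_\Lambda$-Lipschitz on it. This gives (i).

For (ii) we may assume $\rho_\Lambda>0$. Let $\phi$ be a unit vector with $G\phi=\rho_\Lambda\phi$. Then $Q\phi=\phi$ and $\mathcal A_L\phi\ne0$. Choose $z$ that is not orthogonal to any nonzero row of $\mathcal A_L$, and so close to $\phi$ that $\sigma=\operatorname{sgn}(\mathcal A_Lz)$ agrees with $\operatorname{sgn}(\mathcal A_L\phi)$ wherever the latter is nonzero. Put $b=Q\mathcal A_L^*\operatorname{diag}(u)\sigma$. Then
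$$\langle b,\phi\rangle=\sum_iu_i|(\mathcal A_L\phi)_i|>0.$$

Given $R_0>0$, take $f^0=tz$ with $t$ so large that $\mathcal T\mathcal A_Lf=\mathcal A_Lf-\operatorname{diag}(u)\sigma$ whenever $\|f-f^0\|\le R_0$. By (F1), $F(f^0+w)=f^0+Gw-b$ for $w=Qw$ with $\|w\|\le R_0$. Hence
$$f^k=f^0-\sum_{j=0}^{k-1}G^jb\tag{4.1}$$
as long as the preceding iterates stay within $R_0$ of $f^0$.

If $\rho_\Lambda<1$, take $R_0=\|b\|/(1-\rho_\Lambda)$. Then (4.1) holds for all $k$, and
$$\|f^k-v\|\ge\langle f^k-v,\phi\rangle=\frac{\rho_\Lambda^k\langle b,\phi\rangle}{1-\rho_\Lambda}.$$
This excludes every smaller factor.

If $\rho_\Lambda=1$, suppose that $\rho<1$ is a factor. Fix $k\ge1$ and take $R_0=k\|b\|$. Since $\|f^1-f^0\|=\|b\|$, we have $\|f^0-v\|\le\|b\|/(1-\rho)$. Therefore
$$\langle b,\phi\rangle\le\|G^kb\|=\|f^{k+1}-f^k\|\le\frac{2\rho^k\|b\|}{1-\rho}.$$
As $b$ does not depend on $k$, this is impossible for large $k$. □

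### 4.2 Localization

Let $\ell\ge2$ be an integer with $M\ell\le N$. Each residue class modulo $M$ in $\{1,\dots,N\}$ has at least $\ell$ elements. Cut it into progressions of step $M$ with lengths in $[\ell,2\ell)$. The products of two such progressions partition $\Omega$, and we call them the *$\ell$-cells*.

Identify a cell $R$ with a grid $\{1,\dots,n_1\}\times\{1,\dots,n_2\}$. For $g\in\mathbb R^R$, $x<n_1$ and $y<n_2$, put
$$\partial g(x,y)=g(x+1,y+1)-g(x+1,y)-g(x,y+1)+g(x,y),$$
and let
$$\mathcal F=\{g\in\mathbb R^R:\ \|g\|=1,\ \|\partial g\|\le1/\ell\}.$$
The cell is *bad* if some $g\in\mathcal F$ vanishes on $\Lambda\cap R$, and *good* otherwise.

**Lemma 4.3** *If $P_\Lambda w=0$ and every $\ell$-cell that meets the support of $w$ is good, then*
$$\|\mathcal L_Lw\|^2\ge(4M^2\ell)^{-4m}\|w\|^2.$$

**Proof:** Let $\|w\|=1$. Let $\varpi$ be the probability measure on frequencies proportional to the squared moduli of the Fourier coefficients of $\widetilde w$. By (F2) and Jensen's inequality,
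$$\|\mathcal L_Lw\|^2=\int(\beta(\xi_1)\beta(\xi_2))^{4m}d\varpi\ge\Big(\int(\beta(\xi_1)\beta(\xi_2))^2d\varpi\Big)^{2m}.$$
We have $\beta(\xi)\ge|e^{\mathrm iM\xi}-1|/(2M)$, and $\|\widetilde w\|^2=4$ over a period. So the last integral is at least $(2M)^{-4}\|\partial_M\widetilde w\|^2/4$, where $\partial_M$ is the mixed difference of step $M$.

Every mixed difference inside a cell occurs, up to sign, in four reflected copies in a period of $\partial_M\widetilde w$. Thus
$$\tfrac14\|\partial_M\widetilde w\|^2\ge\sum_R\|\partial(w|_R)\|^2\ge\ell^{-2}.\qquad\square$$

The next lemma says that the elements of $\mathcal F$ are spread out and lie in a small ellipsoid. It is essential that its first bound contains no logarithm.

**Lemma 4.4** *There is an absolute integer constant $K\ge1$ such that the following hold for every $\ell$-cell $R$.*

*(i) $\|g\|_4^4\le K/\ell$ for all $g\in\mathcal F$.*

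*(ii) There is a symmetric matrix $S$ with $\|S\|\le1$ and columns $s_x$, $x\in R$, such that*
$$\mathcal F\subset\{Sh:\|h\|^2\le26\},\qquad\|s_x\|^2\le K\log(2\ell)/\ell.$$

**Proof:** On $n\in[\ell,2\ell)$ points, the Neumann Laplacian has the orthonormal discrete cosine eigenbasis $\phi_0,\dots,\phi_{n-1}$. We have $\|\phi_i\|_\infty^2\le2/\ell$, and the eigenvalues are $4\sin^2(\pi i/2n)\ge(i/\ell)^2$.

Let $c_{ij}$ be the coefficients of $g\in\mathcal F$ in the tensor product basis. Then $\sum c_{ij}^2=1$ and $\sum(ij/\ell)^2c_{ij}^2\le1$. The weights $\nu_{ij}=(i+1)(j+1)/\ell$ are at most $ij/\ell+4$, so
$$\sum\nu_{ij}^2c_{ij}^2\le25.\tag{4.2}$$

For (i), consider first a univariate $h=\sum c_i\phi_i$. Let $h_t$ be the part of this sum with $2^t\le i+1<2^{t+1}$. Then $\|h_t\|_\infty\le(2^{t+1}/\ell)^{1/2}\|h_t\|$. Applying this to the factor with the smaller index gives
$$\|h\|_4^2\le\sum_{t,t'}\|h_th_{t'}\|\le\sqrt{\frac2\ell}\sum_{t,t'}2^{-|t-t'|/4}\big(2^{t/4}\|h_t\|\big)\big(2^{t'/4}\|h_{t'}\|\big)\le\frac C{\sqrt\ell}\sum_i\sqrt{i+1}\,c_i^2.$$
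Now write $g(x,y)=\sum_ig_i(y)\phi_i(x)$. Apply this bound in $x$, then Minkowski's inequality, and then the same bound in $y$:
$$\|g\|_4^2\le\frac C{\sqrt\ell}\Big\|\sum_i\sqrt{i+1}\,g_i^2\Big\|\le\frac C{\sqrt\ell}\sum_i\sqrt{i+1}\,\|g_i\|_4^2\le\frac{C^2}{\sqrt\ell}\sum_{i,j}\nu_{ij}^{1/2}c_{ij}^2.$$
By (4.2) and Jensen's inequality, the last sum is at most $25^{1/4}$. This proves (i).

For (ii), let $S$ be diagonal in the tensor product basis, with eigenvalues $(1+\nu_{ij}^2)^{-1/2}$. Then $\|S^{-1}g\|^2\le26$ by (4.2), and
$$\|s_x\|^2\le\frac4{\ell^2}\sum_{i=1}^{2\ell}\sum_{j\ge1}\frac1{1+(ij/\ell)^2}\le\frac4{\ell^2}\sum_{i=1}^{2\ell}\frac{\pi\ell}{2i}\le\frac{K\log(2\ell)}\ell.\qquad\square$$

### 4.3 Slow Patterns

Slow convergence does not require a large solid hole. A line of small blocks at spacing $M$ is enough.

**Lemma 4.5** *There is $C_1=C_1(m)$ such that, for every integer $q\ge1$, every square of side $4mMq$ in $\Omega$ supports a unit vector $W$ with at most $n_0q$ nonzero entries and*
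$$\|\mathcal L_LW\|^2\le C_1(M^2q)^{-4m}.$$

**Proof:** Fix a smooth function $\chi$ on $\mathbb R$, supported in $[0,1]$ and equal to $1$ on $[1/3,2/3]$. The sequence $a(j)=\chi(j/(q+1))$ is supported in $\{1,\dots,q\}$, and $\|a\|^2\ge q/6$. Its difference $\nabla^{2m}a$ of order $2m$ has at most $q+2m$ nonzero entries, each bounded by $\|\chi^{(2m)}\|_\infty q^{-2m}$. Hence $\|\nabla^{2m}a\|\le Cq^{-2m}\|a\|$ with $C=C(m)$.

Define a sequence $w_q$ on $\mathbb Z$ by
$$\widehat w_q(\xi)=(1-e^{-\mathrm i\xi})^{2m}\,\widehat a(M\xi).$$
It has at most $(2m+1)q$ nonzero entries, all in an interval of $M(q-1)+2m+1$ points.

Since $M$ is even, $|\widehat a(M\xi)|^2$ is $\pi$-periodic. So half of its integral over $[-\pi,\pi]$ comes from $|\xi|\ge\pi/2$, where $|1-e^{-\mathrm i\xi}|^2\ge2$. It follows that $\|w_q\|\ge\|a\|$. If $B$ is the convolution on $\mathbb Z$ with symbol $\beta^{2m}$, then
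$$\|Bw_q\|=M^{-2m}\|\nabla^{2m}a\|\le C(Mq)^{-2m}\|w_q\|.$$

Let $W$ be a normalized translate of $w_q\otimes w_1$. It fits into the square with a margin of $mM$ pixels on every side. The reflections then have no effect, and $\|\mathcal L_LW\|=\|(B\otimes B)W\|\le C^2(M^2q)^{-2m}$. □

Join two missing pixels if their distance is at most $2mM$, and call the connected components *clusters*.

**Theorem 4.6** *Let $s\ge1$ be an integer.*

*(i) If every cluster has at most $s$ pixels and $N\ge(K+1)Ms$, then*
$$1-\rho_\Lambda\ge\big(4(K+1)4^Ls\big)^{-4m}.$$

*(ii) If $s\ge n_0$ and $N\ge4mMs$, then some $\Lambda$ with at most $s$ missing pixels has $1-\rho_\Lambda\le C(m)(4^Ls)^{-4m}$.*

**Proof:** By (F3), $\mathcal L_L$ maps vectors supported on different clusters to vectors with disjoint supports. So in (i) we may assume that there is only one cluster. Take $\ell=(K+1)s$. A bad cell would carry some $g\in\mathcal F$ with at most $s$ nonzero entries. Then $1/s\le\|g\|_4^4\le K/\ell$, which is false. Thus all cells are good, and Lemma 4.3 gives (i).

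For (ii), take as missing set the support of $W$ in Lemma 4.5, with $q=\lfloor s/n_0\rfloor$. □

## 5 Convergence under Impulse Noise

From now on each pixel is missing independently with probability $r\in(0,1)$. This is the impulse noise model of [2, Section 5], with independent corruptions and exact detection. Put
$$p=1-r,\qquad\lambda=\log(1/r).$$
At high noise levels one cluster spans the image, so Theorem 4.6 is not sufficient.

### 5.1 The Convergence Factor

A cell is bad if one of its rows is entirely missing, and this has probability at least $e^{-2\lambda\ell}$. The next result shows that the probability of being bad has this form, up to the constant in the exponent.

**Proposition 5.1** *There are absolute constants $c_0,C_0>0$ such that, if*
$$\min(\lambda,1)\,\ell\ge C_0\log^2(2\ell),\tag{5.1}$$
*then each $\ell$-cell is bad with probability at most $e^{-c_0\lambda\ell}$.*

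**Proof:** Let $\omega_x$ be the indicator of $x\in\Lambda$. Put $\kappa=K/\ell$ and $\psi_g(x)=\min(g(x)^2,\kappa)$. Since $t-\min(t,\kappa)\le t^2/(4\kappa)$ for $t\ge0$, Lemma 4.4(i) gives
$$\tfrac34\le\sum_{x\in R}\psi_g(x)\le1,\qquad g\in\mathcal F.$$
Therefore, if $R$ is bad,
$$Z:=\sup_{g\in\mathcal F}\sum_{x\in R}(p-\omega_x)\psi_g(x)\ge\tfrac34p.$$

We first bound $\mathbb EZ$. Let $\varepsilon_x$ be independent random signs. Apply (A1) with the function $t\mapsto\min(t,\kappa)$, and then Lemma 4.4(ii):
$$\mathbb EZ\le2\,\mathbb E\sup_{g\in\mathcal F}\sum_x\varepsilon_x\omega_xg(x)^2\le52\,\mathbb E\Big\|\sum_x\varepsilon_x\omega_xs_xs_x^*\Big\|.$$
The summands are independent centered matrices of order at most $4\ell^2$ and norm at most $\tau=K\log(2\ell)/\ell$. The sum of their expected squares is $p\sum_x\|s_x\|^2s_xs_x^*\preceq p\tau I$. By (A2),
$$\mathbb EZ\le52\Big(\sqrt{2p\tau\log(8\ell^2)}+\tfrac13\tau\log(8\ell^2)\Big).$$
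For a large absolute constant $C_0$, this is at most $p/4$ whenever
$$p\ell\ge\tfrac12C_0\log^2(2\ell).\tag{5.2}$$

The terms in the definition of $Z$ are bounded by $\kappa$ in absolute value. For each $g$, their variances sum to at most $p\sum_x\psi_g(x)^2\le p\kappa$. We may take the supremum over a countable dense subset of $\mathcal F$. So under (5.2), inequality (A3) with $t=p/2$ gives
$$\mathbb P(R\text{ is bad})\le\exp\Big(-\frac{p^2/4}{2p\kappa+p\kappa+3p\kappa/2}\Big)=\exp\Big(-\frac{p\ell}{18K}\Big).\tag{5.3}$$

If $r\ge1/2$, then $\lambda\le2p$. Hence (5.1) implies (5.2), and (5.3) proves the claim.

If $r<1/2$, we use a standard coupling from percolation theory [8, Chapter 2]. Put $j=\lfloor\log_2(1/r)\rfloor\ge\lambda/2$. Since $r\le2^{-j}$, the missing set can be realized as a subset of the intersection of $j$ independent missing sets of density $1/2$. If $R$ is bad for it, then $R$ is bad for each of these $j$ sets. Condition (5.1) implies (5.2) for density $1/2$. So the probability is at most $e^{-j\ell/(36K)}$.

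In both cases $c_0=1/(72K)$ works. □

For $\lambda\le\log N$, define
$$\ell_*=\Big\lceil C_2\,\frac{\log N+\log_+^2(1/\lambda)}\lambda\Big\rceil,$$
where $\log_+=\max(\log,0)$ and $C_2\ge4/c_0$ is a sufficiently large absolute constant. When $M\ell_*\le N$, let $E$ be the event that all $\ell_*$-cells are good.

**Theorem 5.2** *(i) If $\lambda\le\log N$ and $M\ell_*\le N$, then $\mathbb P(E)\ge1-N^{-2}$, and on $E$ we have $1-\rho_\Lambda\ge(4M^2\ell_*)^{-4m}$.*

*(ii) There are positive $c,C,N_0$, depending only on $m$, with the following property. Suppose that $N\ge\max(N_0,4^L)$ and*
$$e^{-\sqrt{\log N}}\le\log\frac1r\le\frac{\log N}{2(2m+1)^2}.\tag{5.4}$$
*Then, with probability at least $1-2N^{-2}$,*
$$c\Big(\frac{\log(1/r)}{4^L\log N}\Big)^{4m}\le1-\rho_\Lambda\le C\Big(\frac{\log(1/r)}{4^L\log N}\Big)^{4m}.\tag{5.5}$$

**Proof:** We check (5.1) for $\ell_*$. If $\lambda\ge1$, it follows from $\ell_*\ge C_2$. If $\lambda<1$, put $t=\lambda\ell_*$, so that $t\ge C_2(1+\log^2(1/\lambda))$. For large $C_2$,
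$$\log^2(2\ell_*)\le2\log^2(2t)+2t/C_2\le t/C_0.$$
There are at most $N^2$ cells, so Proposition 5.1 gives $\mathbb P(E^c)\le N^{2-c_0C_2}\le N^{-2}$. Lemma 4.3 now yields (i).

Under (5.4), $\ell_*\le3C_2\log N/\lambda=N^{o(1)}$, uniformly in $r$. Since $M\le\sqrt N$, part (i) applies for large $N$ and gives the lower bound in (5.5).

For the upper bound, take $q=\lfloor\log N/(2n_0\lambda)\rfloor$. By (5.4), $q\ge1$, $q\ge\log N/(4n_0\lambda)$ and $q=N^{o(1)}$. So for large $N$, the domain contains at least $N^{3/4}$ disjoint squares of side $4mMq$. In each of them, the support of the vector $W$ from Lemma 4.5 is entirely missing with probability at least $r^{n_0q}\ge N^{-1/2}$.

These events are independent. The probability that none occurs is at most $\exp(-N^{1/4})\le N^{-2}$ for large $N$. If one occurs, then
$$1-\rho_\Lambda\le\|\mathcal L_LW\|^2\le C_1(M^2q)^{-4m}.\qquad\square$$

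Every fixed $r\in(0,1)$ satisfies (5.4) for large $N$. The event in the theorem depends only on $\Lambda$. Hence the factor holds simultaneously for all initial images and thresholds, including those chosen after $\Lambda$ is known.

### 5.2 Convergence at a Pixel

The term $\log N$ in (5.5) comes from the worst pattern in the whole image. A given pixel is unlikely to lie near such a pattern, which leads to a bound free of $N$. On $E$, define
$$e_k(x)=\sup\{|f^k(x)-v(x)|:\ \|f^0\|_\infty\le1,\ u\ge0\},$$
and put $e_k(x)=0$ outside $E$.

**Theorem 5.3** *Fix $m$, $L$ and $r\in(0,1)$, and let $\gamma=1/(4m+1)$. There are positive $c,C,N_1$, depending only on $m,L,r$, such that for $N\ge N_1$ we have $\mathbb P(E)\ge1-N^{-2}$ and*
$$\mathbb E\,e_k(x)^2\le C\exp(-ck^\gamma)\qquad\text{for all }x\in\Omega,\ k\ge1.\tag{5.6}$$
*Moreover,*
$$\frac1{N^2}\sum_{x\in\Omega}\mathbb E\,e_k(x)^2\ge\exp(-Ck^\gamma)\qquad\text{for }1\le k\le c(\log N)^{4m+1}.\tag{5.7}$$
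*In particular, (5.6) fails for every exponent larger than $\gamma$.*

**Proof:** The bound on $\mathbb P(E)$ is Theorem 5.2(i). Put $d^k=f^{k+1}-f^k$. By (F1), $d^0=-Q\mathcal A_L^*\Theta\mathcal A_Lf^0$ for a diagonal $\Theta$ with entries in $[0,1]$. Each row of $Q\mathcal A_L^*\Theta\mathcal A_L$ has norm at most $1$ and, by (F3), at most $(4mM+1)^2$ nonzero entries. Thus $\|d^0\|_\infty\le C$.

By Lemma 4.1, $d^k=G_k\cdots G_1d^0$, where $0\preceq G_j\preceq G$ and $G_j$ couples only pixels at distance at most $2mM$. Let $U$ be the set of pixels within distance $2mMk$ of $x$, so that $|U|\le Ck^2$. The value $d^k(x)$ is unchanged if every $G_j$ is replaced by $P_UG_jP_U$. Hence
$$|d^k(x)|\le Ck\,\|P_UGP_U\|^k.\tag{5.8}$$
The right side does not depend on $f^0$ or $u$.

Let $\ell=\lceil k^\gamma\rceil$, which satisfies (5.1) once $k\ge k_0(m,r)$. We claim that for such $k$,
$$\|P_UGP_U\|\le1-(4M^2\ell)^{-4m}$$
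holds on $E$, apart from an event of probability at most $|U|e^{-c_0\lambda\ell}$. If $\ell\ge\ell_*$, this follows from Theorem 5.2(i). If $\ell<\ell_*$, then by (3.2) and Lemma 4.3 it holds whenever all $\ell$-cells meeting $U$ are good, and Proposition 5.1 proves the claim.

We always have $\|G\|\le1$, and both $\ell$ and $k\ell^{-4m}$ have order $k^\gamma$. So (5.8) gives
$$\mathbb E\Big[1_E\sup_{f^0,u}|d^k(x)|^2\Big]\le Ck^2\Big(e^{-2k(4M^2\ell)^{-4m}}+k^2e^{-c_0\lambda\ell}\Big)\le C'e^{-c'k^\gamma}.$$
Enlarging $C'$ covers $k<k_0$. On $E$ we have $v-f^k=\sum_{j\ge k}d^j$, so Minkowski's inequality yields (5.6).

For (5.7), work on $E$. Let $a$ be a nonzero row of $\mathcal A_L$, and put $b=Qa$ and $\alpha_j=\langle G^jb,b\rangle\in[0,1]$. Take $f^0=a/\|a\|$. Give this row the threshold
$$\theta=\frac{\|a\|}{1+\sum_{j\ge0}\alpha_j},$$
and give all other rows the threshold $0$. Then $f^k=f^0-\theta\sum_{j<k}G^jb$ by induction. Indeed, this formula implies $\langle a,f^k\rangle=\|a\|-\theta\sum_{j<k}\alpha_j\ge\theta$, so the next thresholding subtracts exactly $\theta$ from this coefficient. Consequently
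$$\sum_{x\in\operatorname{supp}a}e_k(x)\ge\frac{\langle a,f^k-v\rangle}{\|a\|}\ge\frac{\sum_{j\ge k}\alpha_j}{1+k+\sum_{j\ge k}\alpha_j}\ge\frac{\alpha_k}{k+2}.$$
The numbers $\alpha_k$, summed over all rows, give $\operatorname{tr}G^{k+1}$. By (F3), each pixel lies in the support of boundedly many rows. Therefore, on $E$,
$$\sum_xe_k(x)\ge\frac c{k+2}\operatorname{tr}G^{k+1}.\tag{5.9}$$

Choose $q=\lceil C_3k^\gamma\rceil$, with $C_3$ so large that $C_1(M^2q)^{-4m}\le\frac12k^{-4m\gamma}$. In the range of (5.7), with $c$ small and $N$ large, we have $r^{n_0q}\ge2N^{-2}$, and $\Omega$ contains at least $cN^2/q^2$ disjoint squares of side $4mMq$. Their vectors $W$ from Lemma 4.5 are orthonormal.

For each of them, the event $E\cap\{QW=W\}$ has probability at least $r^{n_0q}/2$. On this event, Jensen's inequality gives
$$\langle G^{k+1}W,W\rangle\ge\langle GW,W\rangle^{k+1}\ge\big(1-\tfrac12k^{-4m\gamma}\big)^{k+1}\ge e^{-2k^\gamma}.$$
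Taking expectations in (5.9), we obtain
$$\frac1{N^2}\sum_x\mathbb E\,e_k(x)\ge\frac{c\,r^{n_0q}e^{-2k^\gamma}}{(k+2)q^2}\ge e^{-Ck^\gamma}.$$
The Cauchy–Schwarz inequality now gives (5.7). □

## 6 Conclusion

We have identified the optimal convergence factor of the framelet algorithm of [2] for positive thresholds. Under independent impulse noise, and in the range of Theorem 5.2, the gap $O(N^{-8m})$ in (2.1) is replaced by one of order $(\log(1/r)/(4^L\log N))^{4m}$. This order is sharp in the image size, the number of levels and the noise level, and no parity condition on $N$ is needed.

Optimality here refers to the worst case over the data, and a particular image may converge much faster. The constants have not been optimized. The parameters of the experiments in [2], namely $L=6$ and $N\le511$, are covered by Theorem 4.2 but not by (5.5).

## Appendix

We state the three inequalities used in Proposition 5.1.

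**(A1) Symmetrization and contraction** [13, Chapters 4 and 6]. Let $Y_1,\dots,Y_n$ be independent bounded real processes on a common countable index set. Let $\varepsilon_i$ be independent uniform signs, independent of the $Y_i$. If $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, then
$$\mathbb E\sup_g\sum_i\big(\mathbb E\varphi(Y_i(g))-\varphi(Y_i(g))\big)\le2\,\mathbb E\sup_g\sum_i\varepsilon_iY_i(g).$$

**(A2) Matrix Bernstein inequality** [18, Theorem 6.1.1]. Let $X_i$ be independent centered symmetric $d\times d$ matrices with $\|X_i\|\le\tau$ and $\|\sum_i\mathbb EX_i^2\|\le V$. Then
$$\mathbb E\Big\|\sum_iX_i\Big\|\le\sqrt{2V\log(2d)}+\tfrac13\tau\log(2d).$$

**(A3) Talagrand's inequality**, in the form of [9, Theorem 1.1(c)]. Let $X_i$ be independent real random variables, and let $Z=\sup_g\sum_i\zeta_{g,i}(X_i)$ over a countable index set. Suppose that all $\zeta_{g,i}(X_i)$ are centered, that $|\zeta_{g,i}|\le\kappa$, and that $\sum_i\operatorname{Var}\zeta_{g,i}(X_i)\le V$ for each $g$. Then for $t>0$,
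$$\mathbb P(Z\ge\mathbb EZ+t)\le\exp\Big(-\frac{t^2}{2V+4\kappa\,\mathbb EZ+3\kappa t}\Big).$$

## References

[1] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. Suter. From error bounds to the complexity of first-order descent methods for convex functions. *Mathematical Programming*, 165:471–507, 2017.

[2] J.-F. Cai, R. H. Chan, L. Shen, and Z. Shen. Convergence analysis of tight framelet approach for missing data recovery. *Advances in Computational Mathematics*, 31:87–113, 2009.

[3] J.-F. Cai, R. H. Chan, and Z. Shen. A framelet-based image inpainting algorithm. *Applied and Computational Harmonic Analysis*, 24:131–149, 2008.

[4] J.-F. Cai, J. K. Choi, and J. Yang. Approximation theory of wavelet frame based image restoration. arXiv:2208.10416.

[5] P. Combettes and V. Wajs. Signal recovery by proximal forward-backward splitting. *Multiscale Modeling and Simulation*, 4:1168–1200, 2005.

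[6] M. Donsker and S. R. S. Varadhan. On the number of distinct sites visited by a random walk. *Communications on Pure and Applied Mathematics*, 32:721–747, 1979.

[7] M. Gebert and C. Rojas-Molina. Lifshitz tails for random diagonal perturbations of Laurent matrices. arXiv:2108.03663.

[8] G. Grimmett. *Percolation*, second edition. Springer, 1999.

[9] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 33:1060–1077, 2005.

[10] F. Klopp and T. Wolff. Lifshitz tails for 2-dimensional random Schrödinger operators. *Journal d'Analyse Mathématique*, 88:63–147, 2002.

[11] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. arXiv:1312.3580.

[12] D. Krieg and M. Ullrich. Function values are enough for $L_2$-approximation. *Foundations of Computational Mathematics*, 21:1141–1151, 2021.

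[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

[15] A. Ron and Z. Shen. Affine systems in $L_2(\mathbb R^d)$: the analysis of the analysis operator. *Journal of Functional Analysis*, 148:408–447, 1997.

[16] Z. Shen, K.-C. Toh, and S. Yun. An accelerated proximal gradient algorithm for frame-based image restoration via the balanced approach. *SIAM Journal on Imaging Sciences*, 4:573–596, 2011.

[17] M. Sonnleitner and M. Ullrich. On the power of iid information for linear approximation. arXiv:2310.12740.

[18] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230, 2015.

[19] P. Tseng. Approximation accuracy, gradient methods, and error bound for structured convex optimization. *Mathematical Programming*, 125:263–295, 2010.
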